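# Bootstrap bounds for maxima in unrestricted dimension and the need for negative weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bootstrap is known to fail for the maximum of a constant intensity function. We ask which bootstraps can be repaired by a constant factor. The target is a maximum, or any other convex function $f$, of the mean of $n$ i.i.d. vectors of arbitrary dimension. We assume only a bound $K$ on the standardized third absolute moments of the one-dimensional projections along subgradients of $f$. For centered multipliers $\xi$ with a finite fourth moment, let $w=E\max(-1-\xi,0)$ be the negative mass of the resampling weights, and multiply the bootstrap margin by $c$. If $cw>1$, a suitable bootstrap quantile gives a lower confidence bound of any prescribed level, up to an error $O(K/\sqrt n)$ that does not depend on the dimension. If $cw<1$, the coverage can be zero for every fixed quantile. No method that evaluates $f$ only at nonnegative reweightings of the sample is both valid and consistent in all dimensions. A correction based on negative weights makes Efron's interval valid up to $O((K/\sqrt n)^{1/4})$ and a freely chosen small loss of level, and it is negligible in regular problems. For a Poisson process, negative weights give finite-sample confidence sets for the busiest member of any finite family of time sets.

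*MSC:* 62G09 (primary); 62G15; 62M30 (secondary)

*Keywords:* Resampling; Convex functionals; High dimension; Intensity functions; Confidence sets

## 1. Introduction

Planning problems involving arrivals often require knowing when the load is highest and how high it is. Futschik and Huang (2005) gave confidence sets for the maximizers of a periodic Poisson intensity that remain valid when the intensity has a flat top. They also tried to calibrate these sets by resampling, and their Proposition 1 shows why this fails. With a constant intensity and $k$ cells, the standardized error of the estimated maximum is about $(2\log k)^{1/2}$, and the bootstrap reproduces only the fraction $\sqrt2-1$ of it. They left other resampling schemes, such as subsampling, unexplored.

In that example the bootstrap is wrong by a constant factor only. This suggests asking whether some resampling scheme is never wrong by more than a constant factor, however many candidates are compared, however they overlap, and however many are tied. Such generality is already needed for arrival data. If a peak tariff may apply to any tenth of the time slots of a day, the number of candidate tariffs is exponential in the number of slots.

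Bootstrap failure for nondifferentiable functionals has been studied by Dümbgen (1993), Andrews (2000), and Fang and Santos (2019). Hong and Li (2018) and Fang and Seo (2021) use convexity to obtain uniformly valid procedures, based on a tuning sequence and a distributional approximation of the whole estimator. For the maximum of $d$ sample means with known centering, Chernozhukov et al. (2022) justify the bootstrap for light-tailed data when $\log^5(dn)=o(n)$. Deng (2020) shows that slightly inflating the quantile reduces the undercoverage, and Austern and Syrgkanis (2020) study the bootstrap without asymptotic normality. Their results for maxima also restrict the dimension. Arlot et al. (2010) and Maillard and Saumard (2026) give dimension-free resampling bounds for norm-like functions of the centered error, under assumptions such as normality, symmetry or boundedness.

A second line of work avoids the bootstrap. Kim and Ramdas (2025) and Takatsu and Kuchibhotla (2025) obtain dimension-free validity by splitting the sample, which reduces the problem to a scalar mean. Zhang et al. (2024) use cross-validation with exponential weights for bounded data, and Shi and Barber (2026) treat Gaussian data. Our proofs borrow the reduction to a scalar mean, together with the averaging of p-values due to Rüschendorf (1982) and Meng (1994). The new observation is that a bootstrap replicate with negative weights contains such a split implicitly. As far as we know, the resulting characterization is new.

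To fix notation, let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^d$ with mean $\mu$ and sample mean $\bar X$. Let $f:\mathbb R^d\to\mathbb R$ be convex, and let $a(x)$ be a Borel choice of a subgradient of $f$ at $x$. Our only assumption on the data is the following.

(A) There is a $K\ge1$ such that, for every $x$, the scalar variable $\zeta=a(x)\cdot(X_1-\mu)$ satisfies $E|\zeta|^3\le K(E\zeta^2)^{3/2}<\infty$.

For $f(x)=\max_jx_j$, this is a condition on the individual coordinates. It restricts neither $d$, nor the dependence between coordinates, nor the configuration of their means.

We write $P^*$ for probability given the data. For a resampled statistic $S$, put
$$q_\alpha(S)=\inf\{t\ge0:P^*(S>t)\le\alpha\}.$$
Monte Carlo error in computing these quantiles is ignored.

Section 2 determines which multiplier bootstraps are valid under (A) after inflation by a constant, apart from one boundary case. It also shows that methods based on nonnegative reweighting cannot be repaired. Section 3 uses negative weights to correct Efron's interval, and Section 4 returns to intensity functions. All proofs are in Section 5.

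## 2. The multiplier approach

Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. and independent of the data, with $E\xi=0$ and $E\xi^4<\infty$. The multiplier bootstrap replaces $\bar X$ by $\bar X+D$, where
$$D=\frac1n\sum_{i=1}^n\xi_i(X_i-\bar X).$$
Observation $i$ then has weight $(1+\xi_i-\bar\xi)/n$, so the total negative weight converges in absolute value to
$$w=E\max(-1-\xi,0).$$
For $c>0$, consider the lower confidence bound
$$L_{c,\alpha}=f(\bar X)-c\,q_\alpha\big(f(\bar X+D)-f(\bar X)\big). \tag{1}$$
The choice $c=1$ is the basic bootstrap bound. Lower bounds are the difficult side of the problem, because $f(\bar X)$ is biased upwards.

**Theorem 1.**

(i) *Suppose $cw>1$. For every $\beta\in(0,1)$ there are $\alpha\in(0,1)$ and $C<\infty$, depending only on $\beta$, $c$ and the law of $\xi$, such that*
$$P\big(L_{c,\alpha}\le f(\mu)\big)\ge1-\beta-\frac{CK}{\sqrt n}$$
*for all $n$, all $d$, and all convex $f$ and distributions satisfying* (A).

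(ii) *Suppose $cw<1$. There is a sequence of problems satisfying* (A) *with a fixed $K$ such that, for every $\alpha\in(0,1)$, we have $P(L_{c,\alpha}\le f(\mu))=0$ for all large $n$.*

The critical inflation is therefore $1/w$. We do not settle the case $cw=1$. For standard normal multipliers, $w=\varphi(1)-\Phi(-1)$ and $1/w\approx12.003$. For Rademacher, centered Poisson(1) and centered standard exponential multipliers, $w=0$ and no inflation suffices. These schemes all have unit variance and agree to first order in classical problems.

The counterexample in (ii) is a peak load problem with a constant intensity. Its target is the share of arrivals that falls into the busiest fixed fraction of the time slots.

With suitable multipliers, the quantile level needs no adjustment.

**Corollary 1.** *Let $\theta>1$, and let $\xi=\theta$ with probability $3/4$ and $\xi=-3\theta$ with probability $1/4$. If $c>2/(\theta-1)$ and $0<\alpha\le0.05$, then under* (A)
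$$P\big(L_{c,\alpha}\le f(\mu)\big)\ge1-\alpha-\frac{CK}{\sqrt n},$$
*where $C$ depends only on $\theta$, $c$ and $\alpha$.*

For instance, $\theta=4$ permits $c=1$.

The role of negative weights can be seen from one inequality. Let $U$ and $V$ be the means of two disjoint parts of the sample, and let $b>0$. Two applications of the subgradient inequality at $U$ give
$$f\big((1+b)U-bV\big)-f(\mu)\ge(1+b)\big(f(U)-f(\mu)\big)-b\,a(U)\cdot(V-\mu).$$
Negative mass $b$ thus magnifies the error of the estimate by a factor of at least $1+b$, up to the last term. Given $U$, that term is a centered scalar mean, whatever the dimension.

The next result shows that the failure of nonnegative weights is not due to the particular form (1). Call $L$ a *reweighting procedure* if it is a measurable function of $n$, $d$, independent random numbers, and the map
$$(v_1,\dots,v_n)\mapsto f\Big(\sum_iv_iX_i\Big),\qquad v_i\ge0,\quad\sum_iv_i=1 .$$
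This covers Efron's bootstrap, the $m$ out of $n$ bootstrap, subsampling, the Bayesian and iterated bootstraps, and the jackknife, when they are applied to $f(\bar X)$ with any rescaling. It does not cover methods that inspect individual coordinates, such as sample splitting.

**Theorem 2.** *Let $1\le r\le n$ be an integer, $d=\binom{4r}{2r}$, and $f(x)=\max_jx_j$. Under $P_0$, let all coordinates of $X_1$ equal the same symmetric random sign. There is a distribution $P_1$, with coordinates in $[-2,1]$ and variances at least one, such that every reweighting procedure with $P_1(L\le f(\mu))\ge1-\alpha$ satisfies*
$$P_0\Big(L\le f(\mu)-\frac r{2n}\Big)\ge1-\alpha-\frac1r .$$

Both distributions satisfy (A) with $K=2$, and $P_0$ is just a scalar mean problem. Since $d\le16^r$, a valid reweighting procedure loses root-$n$ accuracy at $P_0$ as soon as $\log d/\sqrt n\to\infty$. For $r=n$ it is not even consistent there. By contrast, the bound of Corollary 1 is valid at both distributions up to $O(n^{-1/2})$, and its error at $P_0$ is $O_P(n^{-1/2})$.

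## 3. The curvature-based approach

The bound of Corollary 1 is conservative in easy problems. For linear $f$, its margin is asymptotically $\sqrt3\,c\theta$ times the normal one. This cost can be avoided by applying negative weights only to the nonlinear part of $f$,
$$\rho(x)=f(x)-f(\mu)-a(\mu)\cdot(x-\mu)\ge0 .$$
The function $\rho$ is unknown, but its second differences equal those of $f$. This leads to the following procedure.

**Algorithm.** Fix $0<\alpha<1/2$ and $0<\gamma\le0.05$.

1. Let $\bar X^*$ be the mean of Efron's bootstrap sample, and compute $q^*=q_\alpha\big(f(\bar X^*)-f(\bar X)\big)$.
2. Using the multipliers of Corollary 1 with $\theta=6$, compute
$$Q=q_{\gamma/2}\big(f(\bar X+D)+f(\bar X-D)-2f(\bar X)\big).$$
3. Report $J=[\,f(\bar X)-q^*-2Q,\ f(\bar X)+q^*\,]$.

Write $\sigma^2=\operatorname{Var}(a(\mu)\cdot X_1)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Assume* (A).

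(i) *For all $n$ and $d$, with $C$ depending only on $\alpha$ and $\gamma$,*
$$P\big(f(\mu)\in J\big)\ge1-2\alpha-\gamma-C\big(K/\sqrt n\big)^{1/4}.$$

(ii) *Consider a sequence of problems with $K/\sqrt n\to0$ and $\sigma>0$. Suppose that $\rho(\bar X)$, $\rho(\bar X^*)$ and $\rho(\bar X\pm D)$ are $o_P(\sigma/\sqrt n)$. Then the endpoints of $J$ are $f(\bar X)\mp(z_\alpha+o_P(1))\sigma/\sqrt n$, and the coverage probability tends to $1-2\alpha$.*

The condition on $\rho$ in (ii) holds in any fixed problem with finite second moments in which $f$ is differentiable at $\mu$.

For a high-dimensional example, take $f(x)=\max_jx_j$ with coordinates in $[-1,1]$. Hoeffding's inequality and a union bound show that $J$ always has length at most $C(\log(2d)/n)^{1/2}$. Suppose in addition that the largest mean exceeds all others by a sufficiently large multiple of $(\log(dn)/n)^{1/2}$. The same bounds then show that $\rho$ vanishes at all four points with probability tending to one.

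The constants in the correction have not been optimized, and $J$ can be much wider than necessary when there are ties.

## 4. Application

Consider a Poisson process whose intensity $\lambda$ has period one, observed during $m$ periods. Let $T_1,\dots,T_N$ be its jump points modulo one. Let $\mathcal A$ be a finite family of Borel subsets of the period. Examples are the cells of a partition, moving windows on a grid, and all unions of a given number of cells. We seek a member of $\mathcal A$ that maximizes $\int_A\lambda$.

Here the scalar problem behind Theorem 1 is a sign test, and the error term can be removed. Let $W_i$ be independent weights equal to $1,0,-1$ with probabilities $1/2,1/4,1/4$. Put
$$N(A)=\sum_i1\{T_i\in A\},\qquad G(A)=\max_{A'\in\mathcal A}N(A')-N(A).$$
Define $G^W(A)$ in the same way from the weighted counts $N^W(A)=\sum_iW_i1\{T_i\in A\}$. For $\alpha\in(0,1)$, the confidence set is
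$$\mathcal C=\big\{A\in\mathcal A:\ P^*\big(G^W(A)\ge G(A)/2\big)>\alpha/8\big\}.$$

**Theorem 4.** *For every integrable intensity, every $m$, every finite family $\mathcal A$, and every $A_0\in\mathcal A$ maximizing $\int_A\lambda$,*
$$P(A_0\in\mathcal C)\ge1-\alpha .$$
*Moreover, every $A\in\mathcal C$ satisfies*
$$G(A)^2\le128\,\log(16|\mathcal A|/\alpha)\,\max_{A'\in\mathcal A}N(A').$$

For a partition into $k$ equal cells, this meets requirement (4) of Futschik and Huang (2005) in finite samples, without smoothness assumptions or conditions on $k$. The size bound has the same order as their cutoff, with a larger constant. The cardinality of $\mathcal A$ enters only this bound and plays no part in the calibration.

The maximizers of $\lambda$ itself can be covered if $\lambda$ has a known Lipschitz constant $\kappa$. Before testing a cell, add to it an independent Poisson number of artificial points with mean $m\kappa/(2k^2)$. A cell containing a maximizer $t$ then has expected count at least $m\lambda(t)/k$, which no other cell exceeds. By Theorem 4, it is retained with probability at least $1-\alpha$.

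## 5. Theory

Throughout, $Y_i=X_i-\mu$. Constants $C$ may change from line to line, but never depend on $n$, $d$, $K$, $f$ or the distribution of the data. For $s>0$ and $u,x\in[0,1]$, let
$$m_s(u)=\Phi\big(\Phi^{-1}(u)/s\big),\qquad M_s(x)=\int_0^xm_s(u)\,du .$$
The function $M_s$ is increasing and strictly convex, and $M_1(x)=x^2/2$.

### 5.1. The multiplier approach

The first lemma collects known facts about scalar sums.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_N$ be i.i.d. with mean zero, variance one and $E|\zeta_1|^3\le K$. Put*
$$T=\frac{\sum\zeta_i}{(\sum\zeta_i^2)^{1/2}},\qquad\Lambda=\frac{\sum|\zeta_i|^3}{(\sum\zeta_i^2)^{3/2}},$$
*with $T=-\infty$ and $\Lambda=0$ if all $\zeta_i$ vanish. Then, for an absolute constant $C$, all $\varepsilon>0$ and all real $x$,*
$$P\Big(\Big|\frac1N\sum\zeta_i^2-1\Big|>\varepsilon\Big)\le\frac{CK}{\varepsilon^{3/2}\sqrt N}, \tag{2}$$
$$P(T\ge x)\le\Phi(-x)+\frac{CK}{\sqrt N},\qquad E\Lambda\le\frac{CK}{\sqrt N}. \tag{3}$$

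**Proof.** The inequality of von Bahr and Esseen (1965) gives
$$E\Big|\sum(\zeta_i^2-1)\Big|^{3/2}\le2N\,E|\zeta_1^2-1|^{3/2}\le4NK,$$
and (2) follows by Markov's inequality. The first part of (3) is the Berry–Esseen bound for self-normalized sums (Bentkus and Götze, 1996; Shao, 2005). For the second part, $\Lambda\le1$ always, and $\Lambda\le(2/N)^{3/2}\sum|\zeta_i|^3$ when $\sum\zeta_i^2\ge N/2$. Now use (2) with $\varepsilon=1/2$. □

The second lemma is a version of the averaging argument for p-values mentioned in the introduction.

**Lemma 2.** *Let $U$ take values in $[0,1]$, with $P(U\le u)\le u+\delta$ for all $u\in[0,1]$. Then $E[m_s(U)1_A]\ge M_s(P(A))-\delta$ for every event $A$.*

**Proof.** The expectation equals
$$\int_0^1P\big(A,\,U>m_s^{-1}(t)\big)\,dt\ \ge\ \int_0^1\big(P(A)-m_s^{-1}(t)\big)_+\,dt-\delta .$$
The last integral is $M_s(P(A))$ by Fubini's theorem. □

The main step is to mark some of the weights. The marks occur only in the proof, and they define the implicit split of the sample.

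**Lemma 3.** *Let $0<\tau<1$ and $W=1+\tau\xi$. Let $B$ be a $\{0,1\}$-valued variable, jointly distributed with $\xi$, such that*
$$b:=E(BW)-1>1/c$$
*and $W$ is nondegenerate given $B=0$. Put*
$$s=\frac{\operatorname{sd}(W\mid B=0)}{|E(W\mid B=0)|},\qquad\eta=\frac{BW}{1+b}-1 .$$
*Suppose that independent copies of $\eta$ satisfy $P(\sum_i\eta_iy_i\ge0)\ge\pi_0>0$ for all finite real sequences $(y_i)$. If $\alpha,\beta\in(0,1)$ satisfy*
$$M_s(\pi_0\beta)\ge\alpha\beta, \tag{4}$$
*then under* (A) *we have $P(L_{c,\alpha}>f(\mu))\le\beta+CK/\sqrt n$.*

**Proof.** Take i.i.d. pairs $(\xi_i,B_i)$, independent of the data. Let $F(z)=f(\mu+z)-f(\mu)$ and $R=F(\bar Y)$, and let $q$ be the quantile in (1). The event to be controlled is $\mathcal E=\{R>cq\}$. Put $p=P(\mathcal E)$, and note that $R>0$ on $\mathcal E$. Define
$$H=\frac1{n(1+b)}\sum_iB_iW_iY_i,\qquad V=\frac1n\sum_i(1-B_i)W_iY_i,\qquad \hat a=a(\mu+H).$$
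Since $D=n^{-1}\sum\xi_iY_i-\bar\xi\,\bar Y$, we have
$$\bar W\,\bar Y+\tau D=(1+b)H+V. \tag{5}$$
Consider the events
$$\Gamma_1=\{F(H)\ge R\},\qquad\Gamma_2=\{\hat a\cdot V\ge0\},\qquad\Gamma_3=\Big\{\tau\le\bar W\le\frac{1+b}{1+1/c}\Big\}.$$
The interval in $\Gamma_3$ contains $EW=1$ in its interior, so $P(\Gamma_3^c)\le C/n$.

*Step 1: magnification of the error.* Work on $\mathcal E\cap\Gamma_1\cap\Gamma_2\cap\Gamma_3$, and put $t=(1+b)/\bar W\ge1+1/c$. The subgradient inequality at $H$, applied at the point $0$, gives $\hat a\cdot H\ge F(H)$. Applying it again and using (5),
$$F\big(\bar Y+(\tau/\bar W)D\big)\ge F(H)+(t-1)\,\hat a\cdot H+\frac{\hat a\cdot V}{\bar W}\ge tF(H)\ge(1+1/c)R .$$
Since $0<\tau/\bar W\le1$, convexity yields $F(\bar Y+D)-R\ge R/c>q$. Given the data, the event $F(\bar Y+D)-R>q$ has probability at most $\alpha$. As $\mathcal E$ depends on the data only,
$$P(\mathcal E\cap\Gamma_1\cap\Gamma_2)\le\alpha p+C/n. \tag{6}$$

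*Step 2: the event $\Gamma_1$.* The subgradient inequality at $\bar X$ gives
$$F(H)-R\ge\frac1n\sum_i\eta_i\,a(\bar X)\cdot Y_i .$$
Hence $P^*(\Gamma_1)\ge\pi_0$, and
$$P(\mathcal E\cap\Gamma_1)\ge\pi_0p. \tag{7}$$

*Step 3: the event $\Gamma_2$.* Let $\mathcal G$ be generated by the data and all $B_i$ and $B_iW_i$. Then $\mathcal E\cap\Gamma_1\in\mathcal G$. Let $I=\{i:B_i=0\}$ and $\zeta_i=\hat a\cdot Y_i$ for $i\in I$. Form $T$ and $\Lambda$ from these variables as in Lemma 1. Both are scale invariant.

Given $\mathcal G$, the weights $W_i$, $i\in I$, are i.i.d. Their mean is $-\nu$, where $\nu=b/P(B=0)>0$, and their standard deviation is $s\nu$. The Berry–Esseen theorem for independent summands gives
$$P(\Gamma_2\mid\mathcal G)=P\Big(\sum_{i\in I}(W_i+\nu)\zeta_i\ge\nu\sum_{i\in I}\zeta_i\ \Big|\ \mathcal G\Big)\ge m_s(U)-C\Lambda, \tag{8}$$
where $U=\Phi(-T)$. If $I$ is empty or all $\zeta_i$ vanish, both sides equal one.

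Now condition instead on all $B_i$, $B_iW_i$ and $B_iY_i$. This fixes $I$ and $\hat a$, while the $Y_i$, $i\in I$, remain i.i.d. with their original law. Thus the $\zeta_i$ are i.i.d. and centered. Either they vanish almost surely, or by (A) Lemma 1 applies after scaling. Also $|I|\ge nP(B=0)/2$ outside an event of probability at most $C/n$. By (3), unconditionally,
$$P(U\le u)\le u+\frac{CK}{\sqrt n},\qquad E\Lambda\le\frac{CK}{\sqrt n}.$$
Integrating (8) over $\mathcal E\cap\Gamma_1$ and using Lemma 2 and (7), we obtain
$$P(\mathcal E\cap\Gamma_1\cap\Gamma_2)\ge M_s(\pi_0p)-CK/\sqrt n. \tag{9}$$

*Step 4: conclusion.* Put $h(x)=M_s(\pi_0x)-\alpha x$. By (6) and (9), $h(p)\le CK/\sqrt n$. The function $h$ is strictly convex, $h(0)=0$, and $h(\beta)\ge0$ by (4). Therefore $h'(\beta)>0$ and $h(p)\ge h'(\beta)(p-\beta)$, which proves the lemma. □

**Proof of Theorem 1.** (i) The quantity $w_\tau=E\max(-1-\tau\xi,0)$ tends to $w$ as $\tau\uparrow1$. Choose $\tau<1$ and $b$ with $1/c<b<w_\tau$. If $W\le0$, put $B=0$. If $W>0$, put $B=1$ with probability $(1+b)/(1+w_\tau)<1$, using independent randomization. Since $E\max(W,0)=1+w_\tau$, we get $E(BW)=1+b$. Given $B=0$, the weight takes both signs and so is nondegenerate.

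The variable $\eta$ is centered and nondegenerate, and it has a finite fourth moment. Any sum $S=\sum\eta_iy_i$ satisfies $ES^4\le k_4(ES^2)^2$, where $k_4=\max\{3,E\eta^4/(E\eta^2)^2\}$. By Hölder's inequality and $ES=0$,
$$(ES^2/k_4)^{1/2}\le E|S|=2E\max(S,0)\le2(ES^2)^{1/2}P(S\ge0)^{1/2}.$$
Thus we may take $\pi_0=1/(4k_4)$, the case $S\equiv0$ being trivial. Lemma 3 applies with $\alpha=M_s(\pi_0\beta)/\beta\in(0,1)$.

(ii) Choose an integer $M\ge2$ with $1/M<1-cw$. Let $X_i$ be uniform on the unit coordinate vectors of $\mathbb R^{Mn}$, and let $f(x)$ be the sum of the $n$ largest coordinates of $x$. Take $a(x)$ to be the indicator vector of a maximizing set of $n$ coordinates. Then $a(x)\cdot X_1$ is Bernoulli with parameter $1/M$, so (A) holds with $K=M$.

We have $f(\mu)=1/M$. At most $n$ coordinates of $\bar X$ are nonzero, so $f(\bar X)=1$. Furthermore,
$$f(\bar X+D)\le\frac1n\sum_i\max(1+\xi_i-\bar\xi,0).$$
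The right side does not involve the data and tends to $1+w$ in probability. The quantile in (1) is therefore at most $w+o(1)$, with a nonrandom $o(1)$. Hence $L_{c,\alpha}\ge1-cw-o(1)>1/M$ for all large $n$. □

**Proof of Corollary 1.** Choose $\tau<1$ such that $\theta'=\tau\theta$ satisfies $(\theta'-1)/2>1/c$. Put $B=1$ with probability $2/3$ when $\xi=\theta$, and $B=0$ in all other cases. Then $P(B=1)=1/2$, $b=(\theta'-1)/2$ and $\eta=2B-1$. By symmetry we may take $\pi_0=1/2$. Given $B=0$, the weight equals $1+\theta'$ or $1-3\theta'$ with equal probabilities, so $s=2\theta'/(\theta'-1)>2$.

We verify (4) with $\beta=\alpha$. Since $M_s\ge M_2$ on $[0,1/2]$, it suffices to show that $M_2(x)\ge4x^2$ for $0<x\le0.025$. The derivative
$$m_2'(u)=\tfrac12\exp\big(3\Phi^{-1}(u)^2/8\big)$$
decreases on $(0,1/2)$. Thus $m_2$ is concave there, with $m_2(0)=0$, and $M_2(x)/x^2=\int_0^1x^{-1}m_2(xv)\,dv$ is nonincreasing. Normal tables give $m_2(0.0125)>0.13$ and $m_2(0.025)>0.16$. By concavity, the trapezoidal rule gives a lower bound:
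$$M_2(0.025)>0.0125\,(0.13+0.08)>4\,(0.025)^2 .\qquad\square$$

**Proof of Theorem 2.** We use a variant of the classical shattering example from empirical process theory. Let $e_i$ be symmetric random signs and let $Z_i$ be uniform on $\{1,\dots,4n\}$, all independent. Index the coordinates by the subsets $A\subset\{1,\dots,4r\}$ of size $2r$. Define
$$X^{(0)}_{iA}=e_i,\qquad X^{(1)}_{iA}=e_i-1\{Z_i\in A\}.$$
The first sample has law $P_0$, with $f(\mu)=0$. Let $P_1$ be the law of the second. It has the stated range and variances, and $f(\mu)=-r/(2n)$.

The number of indices with $Z_i\le4r$ is binomial with mean $r$. By Chebyshev's inequality, it is at most $2r$ with probability at least $1-1/r$. In that case some $A$ contains none of the $Z_i$. Then, simultaneously for all nonnegative weights,
$$f\Big(\sum_iv_iX^{(1)}_i\Big)=\sum_iv_ie_i=f\Big(\sum_iv_iX^{(0)}_i\Big).$$
With the same random numbers, the procedure returns the same value for both samples. Therefore
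$$P_0\big(L\le-r/(2n)\big)\ge P_1\big(L\le-r/(2n)\big)-1/r\ge1-\alpha-1/r .\qquad\square$$

### 5.2. The curvature-based approach

**Proof of Theorem 3.** Write $a_0=a(\mu)$ and $\varepsilon=(K/\sqrt n)^{1/4}$. We may assume that $\varepsilon$ is below a small constant depending on $\alpha$, since (i) is trivial otherwise.

*Step 1: a bound for the remainder.* The function $\rho$ need not satisfy (A) with a comparable constant, because a difference of two projections can be nearly degenerate. For the proof only, we therefore adjoin independent symmetric signs $e_i$ to the observations and consider the convex function
$$g(x,y)=\rho(x)+\varepsilon\sigma y .$$
Its projections along subgradients are $\zeta=(a(x)-a_0)\cdot Y_1+\varepsilon\sigma e_1$. With $\sigma_x^2=\operatorname{Var}(a(x)\cdot Y_1)$, their $L^p$ norms satisfy
$$\|\zeta\|_3\le K^{1/3}(\sigma_x+2\sigma),\qquad\|\zeta\|_2^2\ge(\sigma_x-\sigma)^2+\varepsilon^2\sigma^2 .$$
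Since $\sigma_x+2\sigma\le|\sigma_x-\sigma|+3\sigma\le4\|\zeta\|_2/\varepsilon$, the enlarged problem satisfies (A) with constant $64K/\varepsilon^3$.

Apply Corollary 1 with $\theta=6$, $c=1/2$ and level $\gamma$. As $g(\mu,0)=0$ and $K/(\varepsilon^3\sqrt n)=\varepsilon$, we have, with probability at least $1-\gamma-C\varepsilon$,
$$\rho(\bar X)+\varepsilon\sigma\bar e\le\tfrac12\,q_\gamma\big(\rho(\bar X+D)-\rho(\bar X)+\varepsilon\sigma D_e\big). \tag{10}$$
Here $D_e=n^{-1}\sum\xi_i(e_i-\bar e)$, and the quantile is conditional on the enlarged sample.

Let $\Delta$ be the second difference in step 2 of the algorithm. Affine terms cancel in $\Delta$, and $\rho\ge0$, so
$$\rho(\bar X+D)-\rho(\bar X)=\Delta+\rho(\bar X)-\rho(\bar X-D)\le\Delta+\rho(\bar X).$$
Conditionally, $D_e$ is centered with variance at most $C/n$. By Chebyshev's inequality, $q_{\gamma/2}(D_e)\le C/\sqrt n$. A union bound shows that the quantile in (10) is at most $Q+\rho(\bar X)+C\varepsilon\sigma/\sqrt n$. Hence, with probability at least $1-\gamma-C\varepsilon$,
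$$\rho(\bar X)\le Q+\frac{\varepsilon\sigma Z}{\sqrt n},\qquad Z=C+2\sqrt n\,|\bar e|. \tag{11}$$
The variable $Z$ is independent of the original data, and its mean is bounded by a constant.

*Step 2: reduction to a scalar mean.* Let $u=q_\alpha(a_0\cdot(\bar X^*-\bar X))$. We have
$$f(\bar X^*)-f(\bar X)=a_0\cdot(\bar X^*-\bar X)+\rho(\bar X^*)-\rho(\bar X), \tag{12}$$
so $u\le q^*+\rho(\bar X)$. Also $f(\bar X)-f(\mu)=a_0\cdot\bar Y+\rho(\bar X)$. It follows that, if (11) holds and $f(\mu)\notin J$, then
$$a_0\cdot\bar Y<-u\qquad\text{or}\qquad a_0\cdot\bar Y>u-\frac{2\varepsilon\sigma Z}{\sqrt n}. \tag{13}$$
If $\sigma=0$, both events have probability zero, and (i) is proved.

*Step 3: the scalar bootstrap.* Suppose $\sigma>0$, and put $\zeta_i=a_0\cdot Y_i/\sigma$. By (2) and Markov's inequality, outside an event of probability at most $C\varepsilon$,
$$\Big|\frac1n\sum(\zeta_i-\bar\zeta)^2-1\Big|\le\varepsilon,\qquad n^{-3/2}\sum|\zeta_i-\bar\zeta|^3\le\varepsilon .$$
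When these bounds hold, the Berry–Esseen theorem shows that the conditional distribution function of $\sqrt n\,a_0\cdot(\bar X^*-\bar X)/\sigma$ is uniformly within $C\varepsilon$ of $\Phi$. Consequently $|\sqrt n\,u/\sigma-z_\alpha|\le C\varepsilon$.

Now apply the Berry–Esseen theorem to $\sqrt n\,\bar\zeta$, conditionally on $Z$. The probability of (13) is at most
$$\Phi(-z_\alpha+C\varepsilon)+E\,\Phi(-z_\alpha+C\varepsilon+2\varepsilon Z)+C\varepsilon\le2\alpha+C\varepsilon .$$
Together with (11), this proves (i).

*Step 4: proof of* (ii). We have $0\le\Delta\le\rho(\bar X+D)+\rho(\bar X-D)=o_P(\sigma/\sqrt n)$. Markov's inequality gives $P(Q>t)\le2P(\Delta>t)/\gamma$ for $t>0$, so $Q=o_P(\sigma/\sqrt n)$. By (12) and Step 3, the conditional law of $\sqrt n(f(\bar X^*)-f(\bar X))/\sigma$ tends to $N(0,1)$ in probability. Hence $\sqrt n\,q^*/\sigma\to z_\alpha$ in probability. Finally, $\sqrt n(f(\bar X)-f(\mu))/\sigma=\sqrt n\,\bar\zeta+o_P(1)$ is asymptotically standard normal. □

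### 5.3. Intensity functions

**Proof of Theorem 4.** Condition on $N$, so that the $T_i$ are i.i.d. with density proportional to $\lambda$. The case $N=0$ is trivial. Let $\mathcal E=\{A_0\notin\mathcal C\}$ and $p=P(\mathcal E)$.

Mark the points with $W_i=1$. Let $G_1$ and $G_0$ be the values of $G(A_0)$ computed from the marked and the unmarked points, respectively. Let $\hat A$ attain the maximum in $G_1$, with ties resolved in a fixed order. For unmarked points, put
$$\zeta_i=1\{T_i\in\hat A\}-1\{T_i\in A_0\},$$
and define
$$\Gamma_1=\{G_1\ge G(A_0)/2\},\qquad\Gamma_2=\Big\{\sum_{i:W_i=-1}\zeta_i\le0\Big\}.$$
Since $G^W(A_0)\ge G_1-\sum_{W_i=-1}\zeta_i$, the definition of $\mathcal C$ gives
$$P(\mathcal E\cap\Gamma_1\cap\Gamma_2)\le\alpha p/8 .$$
Next, $G(A_0)\le G_0+G_1$, and $G_0$ and $G_1$ have the same law given the data. Thus $P^*(\Gamma_1)\ge1/2$ and $P(\mathcal E\cap\Gamma_1)\ge p/2$.

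Let $U$ be the conditional probability of $\Gamma_2$ given the data and the marks. For unmarked points, the variables $1+2W_i$ are independent symmetric signs, and $\Gamma_2$ is the event $\sum(1+2W_i)\zeta_i\ge\sum\zeta_i$. So $U$ is the p-value of the one-sided sign test, written in the random subsample form of Hartigan (1969).

Given the marks and the marked points, the $\zeta_i$ are i.i.d. on $\{-1,0,1\}$. Maximality of $A_0$ implies $P(\zeta_i=1)\le P(\zeta_i=-1)$. Hence $P(U\le u)\le u$ for all $u\in[0,1]$. Lemma 2 with $s=1$ and $\delta=0$ now yields
$$\frac{\alpha p}8\ge E\big[U1_{\mathcal E\cap\Gamma_1}\big]\ge\frac12\Big(\frac p2\Big)^2,$$
and so $p\le\alpha$.

For the size bound, assume $G(A)>0$. Since $EW_i=1/4$, put $S=\max_{A'}|N^W(A')-N(A')/4|$. Then $G^W(A)\le G(A)/4+2S$. For $A\in\mathcal C$, Hoeffding's inequality and a union bound give
$$\frac\alpha8<P^*\big(S\ge G(A)/8\big)\le2|\mathcal A|\exp\Big(-\frac{G(A)^2}{128\max_{A'}N(A')}\Big).$$
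Rearranging proves the claim. □
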